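# The Optimal Cost of Coactive Learning with a Local Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A coactive learner proposes solutions, watches an expert repair them, and pays for every repair step. Goetschalckx, Fern and Tadepalli (2014) bounded the total cost by $L^2$, where $L$ bounds the range of the utility in units of the expert's smallest improvement. Their bound needs an assumption that local optimality does not imply. We remove this assumption and determine the optimal cost up to constant factors. With $d$ features, a solver that is optimal within $h$ operator applications, and total expert noise $\Xi$, it is

$$\Theta\left(L\min\{\ell,\sqrt d\}+Ld\ln\Big(1+\frac{\min\{\ell,L/h\}^2}{d}\Big)+\Big(1+\frac Lh\Big)\Xi\right),$$

where $\ell\le L$ is the analogue of $L$ for a single operator. One deterministic algorithm attains this for every $h$. The lower bound holds for all randomized learners that evaluate at most $b^h$ solutions per problem, where $b$ is the number of operators. Without noise, a variant is optimal for the total cost and the total squared cost at once.

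## Introduction

An expert who faces many similar planning problems can save work by editing drafts from an automated solver. The edits also reveal what the expert wants, so later drafts should need fewer of them. Learning from such edits is called *coactive learning* (Shivaswamy and Joachims 2012).

Goetschalckx, Fern and Tadepalli (2014), henceforth GFT, studied solvers that reach only local optima, and measured cost by the number of edits. Their main theorem assumes that the learner ranks its own draft above the expert's *final* solution. Local optimality guarantees such a comparison only for the first edit.

For example, suppose a solver returns a tour that no 2-opt move shortens under the estimated edge costs. The expert makes one move that the learner considers harmful. This move may open up a long series of moves that both consider helpful. The learner pays for the whole series, but was wrong about only one move. GFT point out that one can truncate the series, and that their bound then no longer covers the actual effort.

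The closest recent work concerns online inverse linear optimization with an exact solver. After the $O(d\log T)$ regret bounds of Gollapudi et al. (2021) and Sakaue et al. (2025), and the $O(d)$ bound of Cai et al. (2026), Sakaue (2026a) reached the optimal $O(\sqrt d)$. Gupta et al. (2026) and Zhou (2026) attain it with efficient deterministic algorithms, and Sakaue (2026b) allows noisy feedback. Under GFT's extra assumption, these results give a total cost of $O(L\sqrt d+\Xi)$. At the other extreme, classical cutting-plane methods limit the number of corrected drafts to $O(d\log L)$ without noise (see Gilad-Bachrach, Navot and Tishby 2004). Paes Leme, Podimata and Schneider (2022) give robust bounds of this kind for contextual search. We claim neither extreme as new.

Our contribution is the optimal cost at every search depth. We give an algorithm whose bound on the actual effort is, at intermediate depths, polynomially smaller than those obtained from the results above. We also prove a matching lower bound, which determines the trade-off between the solver's work and the expert's. In GFT's original setting, we retain their bound on the squared costs, up to a constant, while reducing the total cost to its optimal order.

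## Problem Setup

A solution $y$ to a problem $x$ has features $\phi(x,y)\in\mathbb R^d$ with $\|\phi(x,y)\|\le R$. The expert's utility is $U=w^*\cdot\phi$, and the learner's estimate is $\hat U=w\cdot\phi$. Solutions are modified by operators. One application changes the feature vector by at most $\rho$ in norm, where $\rho\le 2R$. The choice $\rho=2R$ is always valid.

In round $t=1,\dots,T$, the learner gives weights $w_t$ to the solver, which returns a solution $y_t$ to problem $x_t$. The problems may be chosen adaptively.

**Assumption 1 (Depth-$h$ Solver).** *No sequence of at most $h\ge1$ operators, applied to the solver's output, raises $\hat U$ by more than $1/2$.*

GFT's locally optimal solver satisfies this with $h=1$.

The expert applies $C_t\ge0$ operators to $y_t$, and the learner observes them. The number $C_t$ is the cost of the round. Let $\Delta_t^{(i)}$ be the total change in features after the first $i$ applications. Let $\kappa>0$ be the smallest gain that the expert considers worth an edit, and put $u=w^*/\kappa$.

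**Assumption 2 (Noisy Local Improvement).** *There are numbers $\xi_t\ge0$ with $\sum_t\xi_t\le\Xi$ such that $u\cdot\Delta_t^{(i)}\ge i-\xi_t$ for all $i\le C_t$.*

GFT's expert gains at least $\kappa$ at every step, and so has $\Xi=0$.

Fix $W\ge\max\{\|u\|,1/\rho\}$ and define

$$L=2RW,\qquad \ell=\rho W,\qquad m(r)=d\ln(1+r^2/d),$$

$$M=m(\min\{\ell,L/h\}),\qquad E=L\min\{\ell,\sqrt d\}+LM.$$

Thus $1\le\ell\le L$. We allow $h=\infty$, in which case $L/h=M=0$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## Learning Algorithms

The learner sorts rounds into classes, according to their cost and to how fine a distinction the expert made. It keeps one ellipsoid for each class. All the ellipsoids share a center, which is the weight vector.

A class $\alpha$ is a pair $(k_\alpha,\mu_\alpha)$ of numbers from $\{1,2,4,\dots\}$. It is *open* once a round has been assigned to it. Each assigned round $j$ supplies a vector $g_j$. For a positive definite matrix $\Sigma$, write $\|g\|_\Sigma=\sqrt{g^\top\Sigma g}$. Define a smoothed hinge loss and a precision by

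$$\psi(s,a)=\max_{0\le p\le1}\,[\,ps+ap(1-p)\,]\quad(a\ge0),\qquad \tau_\alpha=\frac{d\,(1-e^{-\mu_\alpha/d})}{4W^2}.$$

The objective of a class is

$$f_\alpha(w,\Sigma)=\Big[\tau_\alpha\big(\|w\|^2+\operatorname{tr}\Sigma\big)-\ln\det(\tau_\alpha\Sigma)-d\Big]+\sum_{j\in\alpha}\psi\big(1-w\cdot g_j,\ \|g_j\|_\Sigma\big).$$

The bracket is twice the relative entropy of $\mathcal N(w,\Sigma)$ with respect to $\mathcal N(0,I/\tau_\alpha)$, so it is nonnegative. For a parameter $\beta\ge0$, the learner minimizes

$$F=\frac{\beta\|w\|^2}{W^2}+\sum_{\alpha\text{ open}}k_\alpha f_\alpha(w,\Sigma_\alpha)\qquad\text{over }\|w\|\le2W,\ \Sigma_\alpha\succ0.$$

Initially no class is open and $w_1=0$.

> **Algorithm 1: ConcentricUpdate**
>
> If $0<C_t\le2W\|\Delta_t^{(C_t)}\|$, the round is *kept*:
>
> 1. Let $c_t$ be the largest $i\in\{1,\dots,C_t\}$ with $w_t\cdot\Delta_t^{(i)}\le1/2$. Set $g_t=\Delta_t^{(c_t)}/c_t$.
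> 2. Among $1,2,4,\dots$, let $k_t$ be the largest number at most $C_t$, and $\mu_t$ the smallest number at least $m(2W\|g_t\|)$.
> 3. Assign round $t$ to class $(k_t,\mu_t)$.
> 4. Minimize $F$ to additive accuracy $1/100$, and let $w_{t+1}$ be the resulting center.
>
> Otherwise nothing changes.

Step 4 is a convex program of size polynomial in $d$ and $t$. Indeed, write $\Sigma_\alpha=H_\alpha^2$ with $H_\alpha\succ0$. The terms $\|H_\alpha\|_F^2$, $-2\ln\det H_\alpha$ and $\|H_\alpha g_j\|$ are convex, and $\psi$ is convex and nondecreasing in its second argument.

We analyze three variants.

**Concentric Ellipsoids (CE) ($\beta=0$).** This variant uses $W$. It does not need to know $R$, $\rho$, $h$, $\Xi$ or $T$.

**Squared-Cost CE (SCE) ($\beta=E$).** This variant is for noise-free experts. It adds the constraint $w\cdot g_j\ge1$ for every kept round $j$.

**Restarted CE (RCE).** This variant uses $R$, $\rho$ and $h$, but no information about the expert. Let $E(V)$ be the value of $E$ with $V$ in place of $W$, and let $A=5000$. Run CE with the guess $V=1/\rho$ for $W$. Whenever the total cost $K$ since round 1 exceeds $4A\,E(V)$, restart CE with the new guess $V$ defined by $2A\,E(V)=K$.

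Several ingredients come from earlier work. Step 1 is essentially the truncation suggested by GFT, and the weights $k_\alpha$ follow their idea of cost-sensitive updates. The Gaussian regularizer is that of confidence-weighted learning (Dredze, Crammer and Pereira 2008). Geometrically spaced scales are also used by Sakaue (2026a). Our progress argument adapts the method of inscribed ellipsoids (Tarasov, Khachiyan and Erlikh 1988; Khachiyan 1990) to soft constraints and to many ellipsoids with one center.

## Cost Bounds

We state bounds on total cost. Dividing by $T$ gives average costs of order $1/T$.

GFT's analysis uses the following additional assumption, which they state with a strict inequality. For us it is optional.

**Assumption 3.** *If $C_t>0$, then $w_t\cdot\Delta_t^{(C_t)}\le0$.*

Under this assumption and without noise, the strongest bound in their main theorem is $\sum_tC_t\le\sum_tC_t^2\le L^2$, for the cost-sensitive Perceptron. Our main result follows, with the proof in Appendix A.

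**Theorem 1.** *Under Assumptions 1 and 2, for every $T$:*

$$\text{CE and RCE:}\qquad \sum_{t=1}^TC_t=O\big(E+(1+L/h)\,\Xi\big),$$

$$\text{SCE, if }\Xi=0:\qquad \sum_{t=1}^TC_t=O(E)\quad\text{and}\quad\sum_{t=1}^TC_t^2=O\big(L^2(1+M)\big).$$

*Under Assumptions 2 and 3, the same statements hold with $h=\infty$.*

In GFT's setting, SCE therefore has total squared cost $O(L^2)$ and total cost $O(L\min\{\ell,\sqrt d\})$. For fixed $W$ and $\rho$, the total cost is at most linear in $R$, even without Assumption 3. For 2-opt on $n$ cities with bounded symmetric edge features, $R=O(n)$ and $\rho=O(1)$, so the bound is linear in $n$ where $L^2$ is quadratic.

Earlier methods can also be run without Assumption 3. One gives them only the first $\min\{C_t,h\}$ edits and uses $C_t\le L$. For $\Xi=0$, $\ell=L$ and $h\le L$, the resulting bounds are as follows, up to constants.

| Method | Total cost | At $L=d$, $h=d^{3/4}$ |
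|---|---|---|
| Cost-sensitive Perceptron (GFT) | $L^2+L^3/h^2$ | $d^2$ |
| Classical cutting planes | $Ld\log L$ | $d^2\log d$ |
| Gupta et al. (2026) | $L^2\sqrt d/h$ | $d^{7/4}$ |
| Theorem 1 | $L\min\{L,\sqrt d\}+L\,m(L/h)$ | $d^{3/2}$ |

One might hope to do better by calling the solver many times, or by presenting something other than its output. To cover these options, define a *$Q$-learner* to be any randomized learner that acts as follows in each round. It is told the solution set and the operators. It may call the solver arbitrarily often with any weights, and may evaluate the features of $Q$ solutions of its choice. It then presents any solution, and sees the expert's edits with their features. Its computation is otherwise unrestricted. The next theorem is proved in Appendix B.

**Theorem 2.** *Let $d\ge2$, $b\ge3$, $h\ge1$, $8\le\ell\le L$ and $\Xi\ge0$. For every $b^h$-learner there is a finite sequence of problems with $b$ operators, together with a solver and an expert satisfying Assumptions 1 and 2, such that*

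$$\mathbb E\sum_tC_t=\Omega\big(E+(1+L/h)\,\Xi\big).$$

*There is also a noise-free instance with $\mathbb E\sum_tC_t^2=\Omega(L^2(1+M))$. For $h=\infty$, both statements hold with an exact solver and unlimited evaluations.*

Every term in Theorem 1 is therefore necessary. When $\ell=L$, $d\ge L^2$ and $\Xi=0$, the optimal cost is $\Theta(L^2+L^3/h^2)$. Ordinary local optimality thus costs $\Theta(L^3)$, and recovering GFT's bound without Assumption 3 requires a search depth of order $\sqrt L$.

The theorems also apply when the learner must do its own search.

**Corollary 3.** *Let $d,b,\ell,L,\Xi$ be as in Theorem 2. Suppose the learner has no external solver and may evaluate $Q\ge(10Lb)^2$ solutions per problem. Its optimal worst-case expected total cost is $\Theta(E+(1+L/h)\Xi)$, evaluated at $h=\log_bQ$.*

## Conclusions

We determined the worst-case effort of an expert who corrects a local solver, in terms of the dimension, the utility range, the operator size, the search depth and the noise. A single learner is optimal at every depth. The price of locality is the term $L(M+\Xi/h)$, and no other use of the same search budget avoids it.

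We have not optimized the constants or run experiments, and our update is much more expensive than a Perceptron step. It remains open whether the same guarantees can be obtained with $O(d^2)$ work per round, as Zhou (2026) achieves for exact solvers.

## Appendix A: Proof of Theorem 1

We show that kept rounds raise the infimum of $F$ in proportion to their cost. We then bound that infimum from above by evaluating $F$ at the center $2u$.

Put $L_*=2R\|u\|\le L$. Assumption 2 gives $C_t\le L_*+\xi_t$ in every round. In kept rounds,

$$c_t\ge\min\{C_t,h\},\qquad w_t\cdot g_t\le\tfrac12,\qquad \|g_t\|\le\min\{\rho,2R/c_t\}.\tag{1}$$

The first inequality is our only use of Assumption 1. Assumption 3 gives $c_t=C_t$, which is the same inequality with $h=\infty$. So the last sentence of the theorem needs no separate proof.

**Two midpoint inequalities.** By its definition, $\psi$ is convex, is nondecreasing in $a$, and satisfies

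$$\max\{0,\ s/2+a/4\}\le\psi(s,a)\le(s+a)_+.\tag{2}$$

**Lemma 1.** *For $s,s'\in\mathbb R$, $a,a'\ge0$ and $\delta=(s-s')/2$,*

$$2\,\psi\Big(\frac{s+s'}2,\ \sqrt{aa'+\delta^2}\Big)\le\psi(s,a)+\psi(s',a').$$

*Proof.* Fix $p\in[0,1]$ and $\zeta\in[-1,1]$. Put $q=p(1-p)$ and $p_\pm=p\pm\zeta q\in[0,1]$. Then

$$q_\pm:=p_\pm(1-p_\pm)=q\,\big(1\pm\zeta(1-p)\big)(1\mp\zeta p),$$

and so

$$q_+q_-=q^2\big(1-\zeta^2(1-p)^2\big)(1-\zeta^2p^2)\ge q^2(1-\zeta^2).$$

Use $p_+$ in $\psi(s,a)$ and $p_-$ in $\psi(s',a')$. The arithmetic–geometric mean inequality gives

$$\psi(s,a)+\psi(s',a')\ge p(s+s')+2q\Big(\zeta\delta+\sqrt{1-\zeta^2}\sqrt{aa'}\Big).$$

The maximum of the right side over $\zeta$ is $p(s+s')+2q\sqrt{aa'+\delta^2}$. Now maximize over $p$. ∎

**Lemma 2.** *Fix a class $\alpha$ and two pairs $(w,\Sigma)$ and $(w',\Sigma')$. Put $\bar w=(w+w')/2$ and $v=(w'-w)/2$. There is $\bar\Sigma\succ0$ with*

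$$f_\alpha(\bar w,\bar\Sigma)\le\tfrac12f_\alpha(w,\Sigma)+\tfrac12f_\alpha(w',\Sigma')-\gamma\tag{3}$$

*for $\gamma=0$. If some $g\ne0$ satisfies $v\cdot g\ge\|g\|_{\Sigma'}/4$, there is such a $\bar\Sigma$ for $\gamma=1/25$.*

*Proof.* Diagonalize simultaneously: $\Sigma=PP^\top$ and $\Sigma'=P\Lambda^2P^\top$, where $\Lambda$ is diagonal with entries $\lambda_i>0$. We consider two candidates for $\bar\Sigma$.

The first is $\Sigma_1=P\big(\frac{I+\Lambda}2\big)^2P^\top$. It satisfies $\Sigma_1\preceq(\Sigma+\Sigma')/2$. By the triangle inequality, $\|z\|_{\Sigma_1}\le(\|z\|_\Sigma+\|z\|_{\Sigma'})/2$ for all $z$. So the norm, trace and loss terms of $f_\alpha$ are each at most their averages. Computing the determinants gives (3) with

$$\gamma_1=\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i}.$$

Every summand is nonnegative, which proves the first claim.

The second candidate is $\Sigma_2=G+vv^\top$, where $G=P\Lambda P^\top$. We have $G\preceq(\Sigma+\Sigma')/2$ and $\|\bar w\|^2+\|v\|^2=(\|w\|^2+\|w'\|^2)/2$. So the sum of the norm and trace terms is at most its average. Cauchy–Schwarz gives $z^\top Gz\le\|z\|_\Sigma\|z\|_{\Sigma'}$, and hence

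$$\|g_j\|_{\Sigma_2}^2\le\|g_j\|_\Sigma\|g_j\|_{\Sigma'}+(v\cdot g_j)^2.$$

By Lemma 1, each loss term is at most its average. Finally, $\ln\det G$ is the average of $\ln\det\Sigma$ and $\ln\det\Sigma'$. Thus (3) holds with

$$\gamma_2=\ln\big(1+v^\top G^{-1}v\big).$$

Let $g$ be as in the statement, and put $a=\|g\|_\Sigma$ and $a'=\|g\|_{\Sigma'}$. If $a'\le2a/3$, then some $\lambda_i\le2/3$, and $\gamma_1\ge\ln(25/24)$. Otherwise,

$$v^\top G^{-1}v\ge\frac{(v\cdot g)^2}{g^\top Gg}\ge\frac{(a'/4)^2}{aa'}\ge\frac1{24},$$

and $\gamma_2\ge\ln(25/24)$. Since $\ln(25/24)\ge1/25$, the lemma follows. ∎

**Progress in one round.** We treat CE and SCE together. Let $F_t$ be the objective at the start of round $t$, and let $\Phi_t$ be its infimum over the feasible set. Then $\Phi_1=0$. For a kept round $t$, let $\chi_t=1$ if its class was already open, and $\chi_t=0$ otherwise. We claim that

$$\Phi_{t+1}-\Phi_t\ge\frac2{25}k_t\chi_t+\frac{\beta c_t^2}{8L^2}-\frac1{100}.\tag{4}$$

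Let $\theta$ be the learner's current center and matrices, so that $F_t(\theta)\le\Phi_t+1/100$. Let $\theta'$ be any feasible point for $F_{t+1}$, with center $w'$ and with matrix $\Sigma'$ for the class of round $t$. It is also feasible for $F_t$, after dropping $\Sigma'$ if that class is new. Put

$$v=(w'-w_t)/2,\qquad \psi_t=\psi\big(1-w'\cdot g_t,\ \|g_t\|_{\Sigma'}\big).$$

A new regularizer is nonnegative, so $F_{t+1}(\theta')\ge F_t(\theta')+k_t\psi_t$.

Apply Lemma 2 to every class in $F_t$, obtaining gains $\gamma_\alpha\ge0$. All classes have the same midpoint $\bar w$, so the results form one feasible point for $F_t$. Therefore

$$\Phi_t\le\tfrac12F_t(\theta)+\tfrac12F_t(\theta')-\frac{\beta\|v\|^2}{W^2}-\sum_\alpha k_\alpha\gamma_\alpha.$$

Combining these inequalities,

$$F_{t+1}(\theta')\ge\Phi_t-\frac1{100}+\frac{2\beta\|v\|^2}{W^2}+k_t\psi_t+2\sum_\alpha k_\alpha\gamma_\alpha.$$

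Suppose $\chi_t=1$. If $\psi_t\ge1/4$, then $k_t\psi_t\ge2k_t/25$. If $\psi_t<1/4$, then (2) gives $w'\cdot g_t>\frac12+\frac12\|g_t\|_{\Sigma'}$. In that case $g_t\ne0$, and (1) gives $v\cdot g_t\ge\|g_t\|_{\Sigma'}/4$. So we may take $\gamma_\alpha=1/25$ for the class of round $t$. In both cases the last two terms sum to at least $2k_t/25$.

For SCE, feasibility gives $w'\cdot g_t\ge1$, so $v\cdot g_t\ge1/4$. By (1), $\|v\|/W\ge c_t/(4L)$. Taking the infimum over $\theta'$ proves (4).

**The value at $2u$.** Take $w=2u$ and $\Sigma_\alpha=\tau_\alpha^{-1}e^{-\mu_\alpha/d}I$. This point is feasible for CE, and also for SCE when $\Xi=0$. The regularizer of class $\alpha$ is at most

$$d(1-e^{-\mu_\alpha/d})+de^{-\mu_\alpha/d}+\mu_\alpha-d=\mu_\alpha.$$

For $t\in\alpha$, the inequality $\mu_\alpha\ge m(2W\|g_t\|)$ gives

$$\|g_t\|_{\Sigma_\alpha}^2=\frac{4W^2\|g_t\|^2/d}{e^{\mu_\alpha/d}-1}\le1.$$

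By (2), the loss of round $t$ is then at most $2\varepsilon_t$, where $\varepsilon_t=(1-u\cdot g_t)_+\le\xi_t/c_t$.

If $c_t=C_t$, then $k_t\varepsilon_t\le\xi_t$. Otherwise $c_t\ge h$, so $\varepsilon_t\le\xi_t/h$, and (1) also gives $\varepsilon_t\le1+L_*/h$. In that case

$$k_t\varepsilon_t\le(L_*+\xi_t)\varepsilon_t\le(1+2L_*/h)\,\xi_t.$$

Write $B=\sum_{\alpha\text{ open}}k_\alpha\mu_\alpha$. We have shown that

$$\Phi_{T+1}\le4\beta+B+2(1+2L_*/h)\,\Xi.\tag{5}$$

**Summing over classes.** Kept rounds have $k_t\le C_t\le2L$. By (1) and the inequality $m(2r)\le4m(r)$, an open class $(k,\mu)$ satisfies

$$\mu\le1+8M+8\,m(\min\{\ell,L/k\}).$$

We claim that, with $k$ ranging over powers of two,

$$\sum_kk\,m(\min\{\ell,L/k\})\le9L\min\{\ell,\sqrt d\}.\tag{6}$$

Using $m(r)\le r^2$ and splitting the sum at $k=L/\ell$ bounds it by $4L\ell$. For the other bound, put $k_0=L/\sqrt d$. Since $\ln(1+z^2)\le2\sqrt z$ for $z\ge0$, the sum is at most

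$$\sum_{k\le k_0}2d\sqrt{k_0k}+\sum_{k>k_0}\frac{L^2}k\le7L\sqrt d+2L\sqrt d.$$

This proves (6). A sum of distinct powers of two is at most twice its largest term. Applying this first to $\mu$ and then to $k$ gives

$$B\le8L+64LM+144L\min\{\ell,\sqrt d\}\le152E.$$

Now sum (4) over the kept rounds. Use $k_t\ge1$, the bound $\sum_tk_t(1-\chi_t)\le B$, and (5). The result is

$$\frac7{100}\sum_{t\text{ kept}}k_t+\frac\beta{8L^2}\sum_{t\text{ kept}}c_t^2\le165E+4\beta+2(1+2L_*/h)\,\Xi.\tag{7}$$

**CE.** Kept rounds have $C_t\le2k_t$. In any other round with $C_t>0$, we have $u\cdot\Delta_t^{(C_t)}<C_t/2$, so $C_t\le2\xi_t$. With $\beta=0$, inequality (7) yields

$$\sum_tC_t\le A\big(E+(1+L_*/h)\,\Xi\big),\qquad A=5000.\tag{8}$$

**SCE.** Here $\Xi=0$, so every round with positive cost is kept and has $C_t\le L$. With $\beta=E$, inequality (7) yields

$$\sum_tC_t\le AE,\qquad\sum_{t\text{ kept}}c_t^2\le1400L^2.$$

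Rounds with $c_t=C_t$ contribute $O(L^2)$ to $\sum_tC_t^2$. The other kept rounds have $c_t\ge h$, so there are $O(L^2/h^2)$ of them. Their contribution is both $O(L^4/h^2)$ and $O(LE)$.

Put $r=\min\{\ell,\sqrt d\}\ge1$, and note that $m(z)\ge z^2/2$ for $0\le z\le\sqrt d$. If $L/h\le r$, then $L^4/h^2\le2L^2M$. Otherwise $M\ge m(r)\ge r/2$, so $LE\le3L^2M$. In both cases these rounds contribute $O(L^2M)$.

**RCE.** The function $E(V)$ is continuous, strictly increasing and unbounded, so the restarts are well defined. Put $Z=E+(1+L/h)\Xi$.

A completed phase with guess $V$ begins with $K\le2A\,E(V)$ and ends with $K>4A\,E(V)$. Its own cost therefore exceeds $2A\,E(V)$. If $V\ge W$, then (8) applies to this phase with $E(V)$ in place of $E$, and gives $E(V)\le(1+L_*/h)\Xi\le Z$. If $V<W$, then $E(V)\le Z$ by monotonicity.

A single round costs at most $L+\Xi\le Z$. So $K\le(4A+1)Z$ at the end of the last completed phase. In the unfinished phase that follows, $K$ at most doubles. If no phase is completed, then $K\le4A\,E(1/\rho)\le4AZ$. In every case $K=O(Z)$. ∎

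## Appendix B: Lower Bounds

**Proof of Theorem 2.** Rescale so that $\kappa=1$ and $R=1/2$. Then $W=L$ and $\rho=\ell/L$. An operator that does not apply to a solution leaves it unchanged.

It suffices to force each term of the bounds with a separate random instance, since averaging then gives a fixed instance. The random signs below follow Shivaswamy and Joachims (2012), and the bisection is standard. Hiding a path is a familiar device in lower bounds for local search (Aldous 1983).

**The terms $L\min\{\ell,\sqrt d\}$ and $L^2$.** Let

$$n=\min\{d,\lfloor\ell^2/4\rfloor\},\qquad q=\Big\lfloor\frac L{2\sqrt n}\Big\rfloor\ge\frac L{4\sqrt n},\qquad u=\frac L{\sqrt n}\sum_{i=1}^n\sigma_ie_i,$$

where the $\sigma_i$ are independent uniform signs. Problem $i\le n$ has solutions $j\in\{-q,\dots,q\}$, with features $j\sqrt n\,e_i/L$ and operators $j\mapsto j\pm1$. These respect the bounds $R$ and $\rho$. The solver is exact.

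The expert walks to $\sigma_iq$, gaining 1 at each step. The presented solution $j$ is independent of $\sigma_i$, so the cost $q-\sigma_ij$ has mean $q$. Hence

$$\mathbb E\sum_tC_t\ge L\sqrt n/4=\Omega\big(L\min\{\ell,\sqrt d\}\big),\qquad\mathbb E\sum_tC_t^2\ge nq^2\ge L^2/16.$$

**A problem with hidden paths.** Let $h$ be finite, and put $D=2h+6\le8h$ and $N=\lfloor L/8\rfloor\ge L/16$. Given a vector $g$ with $\|g\|\le\min\{\rho,1/(32h)\}$, we define a random problem $\mathcal P(g)$.

Start with a tree of depth $D$. The root has two children, which head a positive side and a negative side. Every other node of depth less than $D$ has $b-1$ children. The root has features $0$, and a node of depth $i$ on side $\pm$ has features $\pm ig$.

Attach to every leaf a *tail*, which is a path of $N$ further solutions. The $j$th solution of an ordinary tail has the features of its leaf minus $(2j/L)e_d$. On each side one tail is *secret*, and there this vector is added instead. The secret tail is chosen uniformly among those below the second child of that side's head. The number of choices is

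$$(b-1)^{D-2}=(b-1)^{2h+4}\ge16\,b^h.$$

The $b$ operators move to the parent or to a child. All features have norm at most $1/4+1/4$, and every move has length at most $\rho$.

On each side, fix a leaf below the first child of the head. For any weights, the solver returns the best of these two leaves and the ends of their tails, with a fixed tie rule. The convex hull of these four feature vectors contains the features of every solution outside the secret tails. The secret tails are more than $h$ moves from all four solutions. So Assumption 1 holds, and the solver's answers do not depend on the secret tails.

We may reveal $g$ to the learner. Fix the past and the learner's random bits, and consider its run on the problem in which all tails are ordinary. This run evaluates or presents at most $b^h+1$ solutions. With probability at least $7/8$, none of them lies in a secret tail, and then the real run is identical. Thus

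$$\Pr[\text{the presented solution lies outside the secret tails}]\ge7/8.\tag{9}$$

**The terms $LM$ and $L^2M$.** Put $X=(\min\{\ell,L/h\}/128)^2$. If $X<4$, then $M=O(1)$ and the first instance suffices. Otherwise let

$$n=\min\{d-1,\lfloor X/4\rfloor\},\qquad J=\lfloor\log_4(X/n)\rfloor\ge1.$$

If $n=\lfloor X/4\rfloor$, then $nJ\ge X/8$. If $n=d-1$, then $n\ge d/2$ and $J\ge\frac12\log_4(X/n)\ge\frac16\ln(1+X/d)$. In both cases

$$nJ\ge\tfrac1{12}\,d\ln(1+X/d)=\Omega(M).$$

Draw independent uniform signs $\sigma_{ij}$ for $i\le n$ and $j\le J$. Define

$$\eta_{ij}=\sum_{l=1}^j\sigma_{il}2^{-l},\qquad u=\frac L2\Big(e_d+\frac1{\sqrt n}\sum_{i=1}^n\eta_{iJ}e_i\Big),\qquad g_{ij}=\frac{2^{J+1}}L\big(\sqrt n\,e_i-\eta_{i,j-1}e_d\big).$$

Then $\|u\|\le L$. Since $n4^J\le X$, we also have $\|g_{ij}\|\le4\sqrt X/L\le\min\{\rho,1/(32h)\}$. Moreover,

$$u\cdot g_{ij}=2^J\sum_{l=j}^J\sigma_{il}2^{-l}$$

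has sign $\sigma_{ij}$ and absolute value at least 1.

Present the problems $\mathcal P(g_{ij})$ in lexicographic order, with fresh secret tails each time. The expert follows a longest path on which every step gains at least 1, with a fixed tie rule. Which steps have this property depends on $u$ only through $\sigma_{ij}$. The vector $g_{ij}$ depends only on earlier signs. So $\sigma_{ij}$ is independent of the past, of the current problem, and of the presented solution.

By (9), with probability at least $7/16$ that solution lies outside the secret tails and is not on side $\sigma_{ij}$. The expert can then climb to the root, descend side $\sigma_{ij}$, and traverse its secret tail. Every one of these steps gains at least 1, so the cost is at least $N$. Therefore

$$\mathbb E\sum_tC_t\ge\tfrac7{16}nJN=\Omega(LM),\qquad\mathbb E\sum_tC_t^2\ge\tfrac7{16}nJN^2=\Omega(L^2M).$$

**The noise terms.** If $\Xi<16h$, the first instance covers the term $L\Xi/h$. Otherwise take $u=(L/2)e_d$, and present $\lfloor\Xi/(16h)\rfloor$ independent copies of $\mathcal P(0)$. If the presented solution is in a secret tail, the expert walks to its end. If not, the expert takes a shortest path to the end of a secret tail. At most $2D\le16h$ steps of this path gain 0, and the others gain 1. So Assumption 2 holds with $\xi_t=16h$. By (9), the expected total cost is $\Omega(L\Xi/h)$.

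Finally, consider two adjacent solutions with equal features. Assumption 2 lets the expert move between them $\lfloor\Xi\rfloor$ times. This covers the term $\Xi$ when $\Xi\ge1$, and the first instance covers it otherwise.

The first and last instances have exact solvers and place no limit on evaluations. They prove the statement for $h=\infty$. ∎

**Proof of Corollary 3.** For the lower bound, apply Theorem 2 with $h=\lceil\log_bQ\rceil$.

For the upper bound, let $h=\lfloor\log_b(Q/(10L))\rfloor\ge\frac12\log_bQ$, and run CE with the following solver. Start at any solution and scan the at most $2b^h$ solutions within $h$ moves. If one of them raises $\hat U$ by more than $1/2$, move there and repeat. The output satisfies Assumption 1. Since $\|w_t\|\le2W$, the values of $\hat U$ lie in an interval of length $2L$. So there are at most $4L+1$ scans, and at most $10Lb^h\le Q$ evaluations. Theorem 1 now applies.

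Both choices of $h$ are within a factor 2 of $\log_bQ$. Such a change in $h$ changes the bound by at most a factor 4. ∎
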